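# The Power of Selection Rules in Dual Ascent for the Steiner Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wong's dual-ascent algorithm for the Steiner problem in undirected networks does not prescribe which component to raise next. We ask how small this choice can make the worst case ratio between the optimum and the lower bound.

If every step continues until an arc becomes tight, as in Wong's algorithm, the answer is exactly two. We give a selection rule that guarantees this ratio in time $O(r(e+n\log n))$, for $r$ terminals, $e$ edges and $n$ vertices. On a family of unit-cost instances without integrality gap, the ratio tends to two for every rule and every root.

If steps may be cut short and non-minimal components may be raised, the answer is strictly smaller. It lies between $3/2$ and $2-1/3001$, and the latter ratio is attained in polynomial time. In contrast, raising all minimal components at the same rate, with a prescribed root, has worst case ratio $\Theta(\sqrt r)$.

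**Keywords:** Steiner problem; directed cut relaxation; lower bound; dual-ascent; selection rule

## 1 Introduction

The dual-ascent algorithm of Wong [12] is a standard source of lower bounds for the Steiner problem in networks. It repeatedly selects the component of a terminal in the graph of tight arcs and raises its dual variable in the directed cut relaxation. The bound depends on the selections, for which implementations use scores such as the size of the component [8, 10].

Polzin and Vahdati Daneshmand [10] showed that the size criterion has no constant ratio; for directed networks, see also [4]. To obtain a guarantee they designed another algorithm, $PD_C$. It raises many components simultaneously, by fractional amounts that are balanced within groups, and has ratio $2-1/(r-1)$ and running time $O(re\log n)$. They also gave an instance on which no order of selection reaches the value of the relaxation, and mentioned that the ratio can exceed two if the groups are omitted.

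This leaves a quantitative question: *how good is dual ascent when its choices are made as well as possible?* We answer it exactly for Wong's algorithm, and show that the answer changes if a step may stop before an arc becomes tight.

Much has been learned about the relaxation since [10]. Byrka, Grandoni and Traub [3] proved that its integrality gap is at most 1.9988. Paschmanns and Traub [9] improved this to 1.898 and showed that moat growing with merge plans cannot certify a gap below $12/7$. These constructions raise unions of the components of several terminals, which dual ascent cannot do, so they do not settle our question. We do not improve the bound on the integrality gap. For dual ascent itself, the best guarantee we know of is that of $PD_C$.

In section 2, we give a selection rule with ratio two for Wong's algorithm, so neither simultaneous nor fractional increases are needed for this ratio. In section 3, we show that no rule does better with full steps, and that no rule beats $3/2$ with partial steps. In section 4, we use partial steps and non-minimal components to get below two. In section 5, we show that omitting the groups of $PD_C$ gives ratio $\Theta(\sqrt r)$. Section 6 lists open points, and an appendix contains two routine proofs.

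### Preliminaries

An instance is a connected undirected network $G=(V,E,c)$ with positive rational costs and terminals $R=\{z_1,\dots,z_r\}$, $r\ge2$. The root is $z_1$. Let $n=|V|$ and $e=|E|$, let $d$ be the shortest path distance, and write $\xi^+=\max\{\xi,0\}$. The cost of a cheapest Steiner tree is *optimum*. The cost $M$ of a minimum spanning tree of $(R,d)$ satisfies $\mathit{optimum}\le M$, and such a tree can be found in time $O(e+n\log n)$ [7].

Each edge gives two arcs $[u,v]$ and $[v,u]$. We direct solutions towards the root, which reverses the convention of [10]. A **Steiner cut** is a set $W\subseteq V\setminus\{z_1\}$ containing a terminal. The directed cut relaxation $LP_C$ has the dual

$$\max\sum_W y_W\quad\text{s.t.}\quad\sum_{W:\,u\in W,\,v\notin W}y_W\le c(u,v)\ \text{ for all arcs }[u,v],\qquad y\ge0,$$

where $W$ ranges over Steiner cuts. Its value is $v(LP_C)\le\mathit{optimum}$. The left side of a constraint is the **load** of the arc, and its slack is the **reduced cost**. An arc of reduced cost zero is **tight**. We put $\varphi(v)=\sum_{W\ni v}y_W$.

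The **component** $K(z)$ of a terminal $z$ consists of the vertices reachable from $z$ along tight arcs. It is **active** if it avoids $z_1$. An inclusionwise minimal active component is a **root component**. A **step** raises the variable of an active component by a positive amount, preserving feasibility. It is **full** if an arc becomes tight, and **partial** otherwise.

A **run** is a finite sequence of steps that starts at $y=0$ and ends when no component is active. Its result is $\mathit{lower}=\sum_W y_W$. Wong's algorithm performs full steps on root components. A simultaneous increase of several components can be carried out as consecutive steps, since an arc that becomes tight early leaves none of the remaining components.

Consecutive steps for one terminal $z$ amount to Dijkstra's algorithm. Let *dist* be the distance from $z$ in the current reduced costs, and let $0<\rho\le\mathit{dist}(z_1)$. Raising $K(z)$ by a total of $\rho$ raises the balls $\{v:\mathit{dist}(v)\le\xi\}$ for $0\le\xi<\rho$. It adds to $[u,v]$ the load

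$$(x(u)-x(v))^+,\qquad\text{where }x(v)=(\rho-\mathit{dist}(v))^+.\tag{1}$$

Let $\mu$ be an ultrametric on $R$, with minimum spanning tree cost $\mathrm{mst}(\mu)$. Its **clusters** are the classes of the relations $\mu(z,z')\le 2t$ for $t\ge0$. A cluster $C\ne R$ is such a class for $t$ in an interval $[\alpha_C,t_C)$. Any two clusters are nested or disjoint. For disjoint clusters, $\mu$ has a constant value $\mu(C,D)\ge2\max\{t_C,t_D\}$ on $C\times D$.

Let $\mathcal C$ be the set of clusters avoiding $z_1$, so $|\mathcal C|<2r$. Kruskal's algorithm shows that

$$\sum_{C\in\mathcal C}(t_C-\alpha_C)=\tfrac12\mathrm{mst}(\mu),\qquad\sum_{C\in\mathcal C}\alpha_C\le\tfrac12\mathrm{mst}(\mu).\tag{2}$$

For the inequality, note that forming a non-singleton cluster $C$ uses at least one tree edge of weight $2\alpha_C$.

The **bottleneck ultrametric** of a weighted graph on $R$ assigns to each pair the least possible maximum weight on a connecting path. It has the same minimum spanning tree cost as the graph. We denote that of $(R,d)$ by $\mu_0$.

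## 2 Full Steps: A Selection Rule with Ratio Two

In this section the clusters are those of $\mu_0$. Assign each vertex to a nearest terminal, and let $V_C$ be the set of vertices assigned to terminals of $C$.

**Lemma 1** Let $C\in\mathcal C$, and suppose that $d(u,R)+c(u,v)<t_C$ for every tight arc $[u,v]$ with $u\in V_C$. Then no tight arc leaves $V_C$, and some terminal of $C$ has a root component.

**Proof:** Such an arc has $d(v,R)<t_C$. If $v\notin V_C$, we get a path from $C$ to $R\setminus C$ of length $d(u,R)+c(u,v)+d(v,R)<2t_C$, which is impossible. So the components of the terminals of $C$ lie in $V_C$, and a smallest one is a root component. □

We give each cluster the amount $t_C-\alpha_C$ that it receives in the undirected primal-dual algorithm [1, 6]. As with the groups of $PD_C$, this amount is shared by the components of the cluster. The difficulty is that it may not suffice for a full step. In that case we record it as a credit, and complete this step before starting another one in the same cluster.

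```
DA_M(G, R, z_1)
1  y := 0;  credit(z) := 0 for all terminals z;
2  forall clusters C avoiding z_1, by nondecreasing t_C:
3    B := t_C - alpha_C;
4    while B > 0:
5      if some z in C has credit(z) > 0: choose such a z;
6      else choose z in C such that K(z) is a root component;
7      Delta := least reduced cost of an arc leaving K(z);
8      if credit(z) + B >= Delta:
9        B := credit(z) + B - Delta;  credit(z) := 0;  full step on K(z);
10     else credit(z) := credit(z) + B;  B := 0;     "the step is postponed"
11 forall z with credit(z) > 0: full step on K(z);
12 while there is a root component: full step on it;
```

A terminal with positive credit is **waiting**. Put $\varphi^*(v)=\varphi(v)+\sum_{z:\,v\in K(z)}\mathit{credit}(z)$. While $C$ is processed, put $\tau=t_C-B$.

**Lemma 2** Line 6 can always be executed, and every component chosen for $C$ lies in $V_C$. Whenever line 4 is reached, the following hold:

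(a) The components of the waiting terminals are pairwise disjoint root components. Each credit is smaller than the least reduced cost of an arc leaving the corresponding component.

(b) Every $v\in V_C$ with $\varphi^*(v)>0$ satisfies $\varphi^*(v)+d(v,R)\le\tau$.

**Proof:** We use induction over the iterations. Processing a cluster $D$ changes $\varphi^*$ only in $V_D$. Hence (b) holds at the start of $C$: either $C$ is a singleton and $\varphi^*$ vanishes on $V_C$, or its maximal proper subclusters all ended with $\tau=\alpha_C$.

Let $B>0$. A tight arc $[u,v]$ with $u\in V_C$ has $c(u,v)\le\varphi^*(u)$, so (b) gives $d(u,R)+c(u,v)\le\tau<t_C$. By Lemma 1, line 6 can be executed and $K(z)\subseteq V_C$. Moreover, every $v\in K(z)$ has $d(v,R)\le\tau$, so the inequality in (b) holds on all of $K(z)$, even where $\varphi^*$ vanishes.

The chosen component is disjoint from those of all other waiting terminals. In line 5 this follows from (a). In line 6, each waiting terminal was last chosen for a cluster $D$ disjoint from $C$, and its component lies in $V_D$. The iteration therefore changes no arc whose tail lies in the component of another waiting terminal. This preserves (a).

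Finally, the iteration increases $\tau$ and the values of $\varphi^*$ on the chosen component by the same amount. This preserves (b). □

**Theorem 3** $DA_M$ performs only full steps on root components and yields $\mathit{lower}\ge M/2\ge\mathit{optimum}/2$. It can be implemented in time $O(r(e+n\log n))$. For integer costs, $y$ is integral and the credits are half-integral.

**Proof:** By (2), the dual variables and the credits sum to $M/2$ after the main loop. By Lemma 2(a), the steps in line 11 do not affect each other, and each exceeds the corresponding credit. Full steps preserve integrality of the reduced costs. The running time is shown in the appendix. □

## 3 Arbitrary Rules: Two Barriers

In Example 1 of [10], a few terminals make the arcs of many others tight. We arrange that whichever terminal gets ahead first causes such damage, while the bound from the relaxation stays exact.

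**Example 1** For $h\in\{1,2\}$, the network $G_{r,h}$ has two non-terminals $v_{ij}$ and $w_{ij}$ for each ordered pair $i\ne j$. It has the edges

- $(z_i,v_{ij})$ of cost 1;
- $(z_j,v_{ij})$ and $(z_j,w_{ij})$ of cost $h$;
- $(v_{ij},w_{il})$ of cost 1, for all $j,l\ne i$.

It is invariant under permutations of the terminals, so the choice of the root is immaterial.

We claim that $\mathit{optimum}=v(LP_C)=(h+1)(r-1)$. The paths $z_1,v_{1j},z_j$ give the upper bound. For the lower bound we use a simplex embedding, as in [5, 11]. With unit vectors $\mathbf u_i$, map $z_i$ to $(h+1)\mathbf u_i$, and map $v_{ij}$ and $w_{ij}$ to $h\mathbf u_i+\mathbf u_j$.

For each $j\ne1$ and $k=1,\dots,h+1$, give weight 1 to the set of vertices whose $j$-th coordinate is at least $k$. All images have the same coordinate sum. The load of an arc is therefore at most half the $\ell_1$-distance between the images of its ends, and this is at most its cost.

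**Theorem 4** For every choice of the root and of the active components:

(a) every run with full steps on $G_{r,1}$ has $\mathit{lower}\le r+1$, whereas $v(LP_C)=2(r-1)$;

(b) every run on $G_{r,2}$, with full or partial steps, has $\mathit{lower}\le2r$, whereas $v(LP_C)=3(r-1)$.

**Proof:** For $i\ne1$, consider the arcs

$$a_1=[w_{i1},z_1],\qquad a_i=[z_i,v_{i1}],\qquad a_j=[z_j,v_{ij}]\quad(j\ne1,i).$$

Together with the arcs $[v_{ij},w_{i1}]$, they contain a path from every terminal to the root. So once all arcs $[v_{ij},w_{i1}]$ are tight, every further step loads one of $a_1,\dots,a_r$.

(a) Every step has amount 1 and makes all arcs leaving its component tight. Consider the first step on a component $K(z_i)$ that is not a single vertex. Before it, only arcs leaving terminals are tight, so $K(z_i)$ consists of $z_i$ and its neighbours. It contains every $v_{ij}$ but not $w_{i1}$, so this step makes all arcs $[v_{ij},w_{i1}]$ tight.

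Each earlier step raised a set $\{z_j\}$ and loaded $a_j$. Thus all steps but one load one of $r$ arcs of cost 1.

(b) As long as $\varphi(z_j)<2$ for all $j$, the component of $z_j$ is first $\{z_j\}$ and then $\{z_j\}\cup\{v_{jl}:l\ne j\}$. Indeed, these sets are disjoint for different $j$, and arcs leaving the second set become tight only when $\varphi(z_j)$ reaches 2.

Let $z_i$ be the first terminal to reach this value. At that moment $a_i$ and all arcs $[v_{ij},w_{i1}]$ are tight. The steps for $z_i$ so far total 2. Every other step, earlier or later, loads one of the $r-1$ arcs $a_j$ with $j\ne i$, each of cost 2. □

By Theorems 3 and 4(a), the best worst case ratio with full steps is exactly two. This holds relative to *optimum* and to $v(LP_C)$, and whether or not root components are required.

## 4 Partial Steps: A Ratio Below Two

We now stretch the amounts of section 2 by a factor $1+b$. The idea of stretching merge times when no cheap Steiner components exist is due to [3]. Here, however, the components of a cluster cannot be united. The component raised after a merge runs again over the region of the earlier ones. It can make paths tight in both directions, along which other terminals then travel at no cost.

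To keep such paths away from other clusters, we skip the clusters with short lifetimes. An averaging argument will show that this costs less than the stretching gains.

We first remove cheap triples. The following lemma is a form of the method of Berman and Ramaiyer [2]; the appendix contains a proof.

**Lemma 5** One can compute in polynomial time an ultrametric $\mu\le d$ on $R$ with $\mathit{optimum}\le\frac12(M+\mathrm{mst}(\mu))$ such that, for every set $X$ of three terminals and every vertex $p$,

$$\sum_{z\in X}d(p,z)\ \ge\ \max_X\mu+\min_X\mu.\tag{3}$$

The maximum and minimum are over the three pairs in $X$.

For the rest of this section, clusters refer to $\mu$. We regard edges as line segments and extend $d$ to their points. The left side of (3) is concave along an edge, so (3) holds at all points.

Fix $0<b\le1/24$ and put $\beta=1+b$. A cluster $C\in\mathcal C$ is **long** if

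$$\beta\alpha_C<(1-3b)t_C.$$

The algorithm $DA_b$ has one phase for each long cluster, in order of nondecreasing $t_C$. In the phase of $C$, it picks any terminal $s\in C$ and raises $K(s)$ by a total of $\beta(t_C-\alpha_C)$. Only the last step of a phase can be partial. Afterwards the run is completed with full steps. We must show that $K(s)$ stays active during its phase.

**Marks and walks.** Lay out the loads of an arc consecutively along it, starting at its tail. The interval belonging to the phase of $C$ is the **mark** of $C$ on this arc. By (1), its length on $[u,v]$ is $(x_C(u)-x_C(v))^+$, where $x_C$ is the function $x$ of that phase. So no cluster marks both directions of an edge.

A **$C$-walk** starts at $s$ and follows whole arcs, possibly ending with an initial segment of an arc. Its **time** starts at $\beta\alpha_C$ and must not exceed $\beta t_C$. Time advances at unit speed, except where the walk is marked in the direction of travel by an earlier phase; there it stands still.

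Let $Z_C$ be the closed set of points on $C$-walks. It contains all marks of $C$ and all vertices with $x_C>0$, including the tail of every arc marked by $C$.

**A modified distance.** Put $\varepsilon=3b$. For $C\in\mathcal C$ and a point $p$, define

$$\psi_C(p)=(1-\varepsilon)\,d(p,C)+\varepsilon\max_{z\in R\setminus C}\bigl(\mu(C,z)-d(p,z)\bigr)^+.$$

This function is 1-Lipschitz and vanishes on $C$. Also $\psi_C(z_1)\ge2t_C$, and $\psi_A\le\psi_C$ if $C\subseteq A\in\mathcal C$.

Let $C,D\in\mathcal C$ be disjoint, and put $2\lambda=\mu(C,D)$ and $\sigma=d(p,C)+d(p,D)\ge2\lambda$. Taking in each maximum the nearest terminal of the other cluster gives

$$\psi_C(p)+\psi_D(p)\ \ge\ 2\lambda+(1-2\varepsilon)(\sigma-2\lambda)\ \ge\ 2\lambda.\tag{4}$$

Suppose also that $C\cup D\subseteq A\in\mathcal C$. Then $d(p,A)\le\sigma/2$, and (3) gives $\mu(A,z)-d(p,z)\le\sigma-2\lambda$ for all $z\in R\setminus A$. Hence

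$$\psi_A(p)\ \le\ (1-\varepsilon)\lambda+\tfrac{1+\varepsilon}{2}(\sigma-2\lambda).\tag{5}$$

Finally, let $C,D,D'\in\mathcal C$ be pairwise disjoint, with $t':=\max\{t_D,t_{D'}\}\le t_C$. By (3), their distances from $p$ sum to at least $2t_C+2t'$. Multiplying by $1-3b$ and subtracting $t_C+2t'$ gives

$$\sum_{Y\in\{C,D,D'\}}(\psi_Y(p)-t_Y)\ \ge\ (1-12b)t_C\ >\ 11b\,t_C.\tag{6}$$

**Lemma 6** For every long cluster $C$ and every $p\in Z_C$:

(i) $\psi_C(p)\le(1+3b)t_C$;

(ii) $\psi_A(p)\le\beta\alpha_A$ for every long cluster $A\supsetneq C$;

(iii) if $\psi_C(p)>\beta t_C$, then some point within distance $4bt_C$ of $p$ lies in $Z_C\cap Z_D$, for an earlier long cluster $D$ disjoint from $C$.

In particular $z_1\notin Z_C$, so the phase of $C$ can be carried out.

**Proof:** We use induction over the phases and write $t=t_C$. An earlier long cluster is either a proper subset of $C$ or disjoint from it. In the second case we call it **foreign**.

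Let $Q=\{q:\psi_C(q)\le\beta\alpha_C\}$. This set contains $s$ and, by (ii), the sets $Z_{C'}$ of all long $C'\subsetneq C$. It misses $Z_D$ for every foreign $D$. Indeed, by (i) a common point would have

$$\psi_C+\psi_D<(1-3b)t+(1+3b)t=2t,$$

contrary to (4).

Fix a $C$-walk ending at $p$. Unless stated otherwise, marks are in the direction of travel.

*1. Leaving $Q$.* Let $u$ be the last vertex of the walk in $Q$. Follow the walk from $u$ to the end of the marked part of the next arc, or to $p$ if this comes first, and call the resulting position $p_0$. This part is marked only by subclusters of $C$, so it lies in $Q$. After $p_0$ the walk carries no marks of subclusters, because the tails of its later arcs are outside $Q$.

If the walk meets no foreign $Z_D$ after $p_0$, it is unmarked from there on, and $\psi_C(p)\le\beta t$. Then (i) and (iii) hold, and so does (ii), since $\psi_A\le\psi_C$ and $t\le\alpha_A$.

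Otherwise, let $m$ be the first position after $p_0$ in a foreign set $Z_D$. Write the time at $m$ as $\beta t-\omega$, with $\omega\ge0$. The walk is unmarked between $p_0$ and $m$, so

$$\psi_C(m)\le\beta t-\omega.\tag{7}$$

*2. Little time remains.* We claim that

$$\psi_D(m)\le\beta t_D.\tag{8}$$

If not, (iii) for $D$ gives a point $m'\in Z_D\cap Z_{D'}$ within distance $4bt$ of $m$, where $D'$ is earlier than $D$ and disjoint from it. Since $Z_D$ misses $Q$, the cluster $D'$ is foreign too. By (7) and (i), the three terms of (6) at $m'$ are at most $5bt$, $3bt$ and $3bt$. This is a contradiction.

From (4), (7) and (8) we get $2t\le2\beta t-\omega$, that is, $\omega\le2bt$.

*3. One foreign cluster at most doubles the speed.* Let $q$ be the first position from $m$ on that lies in $Z_{D'}$ for a foreign $D'\ne D$. If there is none, let $q$ be the end of the walk. Between $m$ and $q$, only $D$ marks the walk.

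Let $u_0$ be the last vertex strictly before $m$, and let $u_1,\dots,u_k$ be the following vertices up to $q$. The part from $u_0$ to $m$, excluding $m$, misses $Z_D$. So $x_D(u_0)=0$, and the marked length between $m$ and $q$ is at most

$$\sum_{i<k}\bigl(x_D(u_i)-x_D(u_{i+1})\bigr)^++x_D(u_k)=\sum_{i<k}\bigl(x_D(u_{i+1})-x_D(u_i)\bigr)^+.$$

The right side is the total length of the marks of $D$ on the reverse arcs $[u_{i+1},u_i]$. These marks lie in $Z_D$, hence between $m$ and $q$. They lie on edges that $D$ does not mark in the direction of travel, so time advances while the walk passes them.

Thus both the marked and the unmarked length between $m$ and $q$ are at most $\omega$. Consequently

$$d(m,q)\le2\omega\le4bt,\qquad\psi_C(q)\le\beta t+\omega\le(1+3b)t.\tag{9}$$

*4. No second foreign cluster is met.* Suppose that $q\in Z_{D'}$ for a foreign $D'\ne D$. There are three cases.

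- If $D'\subsetneq D$, then (ii) gives $\psi_D(q)\le\beta\alpha_D<(1-3b)t$. With (9), this contradicts (4).
- If $D\subsetneq D'$, then likewise $\psi_{D'}(m)<(1-3b)t$. With (7), this contradicts (4).
- If they are disjoint, then by (8), (9) and (i) the terms of (6) at $q$ are at most $3bt$, $5bt$ and $3bt$. This contradicts (6).

Hence $q=p$, and (9) proves (i) and (iii).

*5. Proof of (ii).* Let $A\supsetneq C$ be long. Put $2\lambda=\mu(C,D)\ge2t$ and $\sigma=d(m,C)+d(m,D)$. By (4), (7) and (8),

$$0\le(1-2\varepsilon)(\sigma-2\lambda)\le2\beta t-\omega-2\lambda\le2b\lambda-\omega.$$

In particular $\lambda\le\beta t\le\beta\alpha_A<t_A$. Therefore $D\subseteq A$ and $\lambda\le\alpha_A$. Since $\frac{1+\varepsilon}{2(1-2\varepsilon)}\le2$, inequalities (5) and (9) give

$$\psi_A(p)\le\psi_A(m)+2\omega\le(1-3b)\lambda+2(2b\lambda-\omega)+2\omega=\beta\lambda\le\beta\alpha_A.\qquad\square$$

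**Theorem 7** If partial steps and arbitrary active components are allowed, one can compute in polynomial time a run with

$$\mathit{optimum}\le\Bigl(2-\frac1{3001}\Bigr)\,\mathit{lower}.$$

It contains fewer than $2r$ partial steps.

**Proof:** Put $S=\mathrm{mst}(\mu)/2$. By Lemma 6 and (2), the phases of $DA_b$ yield

$$(1+b)S-\beta\sum_{C\in\mathcal C\text{ not long}}(t_C-\alpha_C).\tag{10}$$

A cluster fails to be long exactly when $b\ge b_C:=(t_C-\alpha_C)/(3t_C+\alpha_C)$. In that case $t_C\le\frac{25}{21}\alpha_C$, so

$$\beta(t_C-\alpha_C)\le\tfrac{25}{24}\,b_C\,(3t_C+\alpha_C)\le\tfrac{100}{21}\,b_C\,\alpha_C.$$

Draw $N$ uniformly from $\{1,\dots,2400\}$ and set $b=1/\max\{N,24\}$. Then

$$\Pr[b\ge b_C]\le\frac1{2400\,b_C},\qquad\mathrm E[b]\ge\frac{1+\ln96}{2400}.$$

Using the inequality in (2), the expectation of (10) is at least

$$S+\frac{1+\ln96-100/21}{2400}\,S\ \ge\ \frac{3001}{3000}\,S.$$

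Try all these values of $b$, also run $DA_M$, and keep the best result. By Lemma 5 and Theorem 3,

$$\mathit{optimum}\le\tfrac12M+S\le\Bigl(1+\frac{3000}{3001}\Bigr)\mathit{lower}.\qquad\square$$

## 5 Uniform Increase: A Ratio of Order $\sqrt r$

The most obvious use of partial steps is to raise all root components at unit rate in continuous time. This is $PD_C$ without its groups, and we call it $PD_U$.

We keep a set $L$ of **live** terminals, initially $R\setminus\{z_1\}$, as in [8]. A terminal is deleted from $L$ when its component contains another vertex of $L\cup\{z_1\}$; deletions are made one at a time. Every terminal always reaches $L\cup\{z_1\}$ along tight arcs. Once no deletion is possible, the root components are therefore exactly the distinct sets $K(z)$, $z\in L$.

Let $\nu(t)$ be the largest number of root components sharing a vertex at time $t$. After termination, $\nu(t)=0$.

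**Lemma 8** For all $T>0$, we have $\int_0^T\nu(t)\,dt\le7\sqrt r\,T$.

**Proof:** The loads of $[u,v]$ and $[v,u]$ differ by $\varphi(u)-\varphi(v)$, and the costs are equal. So $\varphi$ does not increase along a tight arc. Distinct root components share no terminal, so at time $t$ we have $\varphi\le t$ on terminals. Every vertex with $\varphi>0$ is reachable from a terminal along tight arcs, so $\varphi\le t$ everywhere.

Let $k\ge4$, and suppose that the components of $k$ live terminals share a vertex $v$ at time $t\le T$. Each of these terminals that is still live at time $t+4T/k\le2T$ has added $4T/k$ to $\varphi(v)$. So at least $k/2$ of them are deleted by then.

Cover the set $\{t\le T:\nu(t)\ge k\}$ greedily by disjoint intervals of length $4T/k$, each starting in this set. At most $2r/k$ intervals are used, so the set has measure at most $8rT/k^2$. With $k_0=\lceil\sqrt{8r}\rceil\ge4$, the integral is at most

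$$k_0T+\sum_{k>k_0}\frac{8rT}{k^2}\le\Bigl(k_0+\frac{8r}{k_0}\Bigr)T\le7\sqrt r\,T.\qquad\square$$

**Example 2** Let $k\ge2$. For each stage $i=0,\dots,k$ and colour $\chi\in\{0,1\}$, the **track** $(i,\chi)$ consists of a centre and $k^2$ legs. Each leg is a path of $i$ unit edges starting at the centre. The position of a vertex is its distance from the centre within the track. We add the following:

- For $i\ge1$, a vertex of stage $i$ at position $x$ on leg $j$ has a **rung** of cost 2 to position $\min\{x,i-1\}$ on leg $j$ of track $(i-1,\,x\bmod2)$.
- The two centres of stage 0 are joined to the root by edges of cost 3.
- For $i<k$, a **batch** of $k$ terminals is joined to the centre of each track of stage $i$, by edges of cost $T_i=4+3i/k$.
- The end of each leg of track $(k,0)$ is joined to its own terminal by an edge of cost 8.

Thus $r=3k^2+1$.

For each leg $j$ and $x=1,\dots,k$, form a Steiner cut from the terminal of that leg and all vertices on leg $j$, in any track, at positions at least $x$. Each arc leaves at most one of these cuts. Hence $v(LP_C)\ge k^3$.

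Now run $PD_U$. At time $T_0$, each batch of stage 0 reaches its centre and begins to load the arcs leaving its common non-terminals at rate $k$. After load 2, the batch of colour $\chi$ reaches all vertices of stage 1 whose position has parity $\chi$. After one more unit, the track arcs leaving these vertices become tight, and the batch reaches the root.

So the following statement holds for $i=1$:

> At time $T_i$, all track arcs of stage $i$ are tight, and all vertices of stage $i-1$ reach the root. Rungs from stage $i$ back to stage $i-1$ have no load. Arcs from stage $i$ to stage $i+1$ or to terminals have load 1. Arcs with tails in later stages have no load.

Suppose that it holds for some $i<k$. At time $T_i$, the batch of colour $\chi$ reaches its whole track. After load 1, it reaches the vertices of parity $\chi$ in stage $i+1$. Their backward rungs end inside its components and receive no load.

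After load 2, the track arcs leaving these vertices become tight. So do the backward rungs from stage $i$, and the batch becomes inactive. This takes time $2/k$, and no arc into a terminal gets load above 3. The two colours act simultaneously, so the statement holds for $i+1$, with $T_k=7$.

At time 8, the last $k^2$ terminals reach track $(k,0)$. After a total load of 2, they reach the root. The algorithm thus ends before time 9, with $\mathit{lower}\le9r$.

**Theorem 9** $PD_U$ always yields $\mathit{lower}\ge\mathit{optimum}/(14\sqrt r)$. For every $r$, there is an instance with a prescribed root on which $v(LP_C)/\mathit{lower}=\Omega(\sqrt r)$.

**Proof:** Put $\kappa=7\sqrt r$. Every arc $[u,v]$ that is tight at time $T$ satisfies

$$d(u,R)+c(u,v)\le\int_0^T\nu\le\kappa T.$$

To see the first inequality, let $u$ first enter a component at time $T'<T$. It is then a terminal or the head of a tight arc, so $d(u,R)\le\int_0^{T'}\nu$ by induction on time. The load of $[u,v]$ is at most $\int_{T'}^T\nu$.

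The clusters $C\in\mathcal C$ of $\mu_0$ with $\alpha_C\le\kappa T<t_C$ are disjoint. By Lemma 1, each has its own root component in $V_C$ at time $T$. Integrating over $T$ and using (2) gives $\mathit{lower}\ge M/(2\kappa)$.

The second claim follows from Example 2. For other values of $r$, attach the additional terminals to the root by unit edges. □

## 6 Concluding Remarks

A suitable selection rule gives Wong's algorithm the ratio two, and no rule gives less. With partial steps on arbitrary active components, the best ratio lies between $3/2$ and $2-1/3001$. We have not determined it, and we have not optimized the upper bound. We also do not know whether partial steps on root components alone can beat two.

Our results concern the worst case, and we have made no experiments. Lines 6 and 12 of $DA_M$ accept any eligible root component. The scores used in practice can be applied there without losing the ratio two, although the time bound assumes the choice described in the appendix.

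## References

[1] A. Agrawal, P. Klein, and R. Ravi. When trees collide: An approximation algorithm for the generalized Steiner problem on networks. *SIAM Journal on Computing*, 24:440–456, 1995.

[2] P. Berman and V. Ramaiyer. Improved approximations for the Steiner tree problem. *Journal of Algorithms*, 17:381–408, 1994.

[3] J. Byrka, F. Grandoni, and V. Traub. The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2. In *Proceedings of FOCS*, 2024. arXiv:2407.19905.

[4] A. Candia-Véjar and H. Bravo-Azlán. Worst-case performance of Wong's Steiner tree heuristic. *Discrete Applied Mathematics*, 154:730–737, 2006.

[5] D. Chakrabarty, N. R. Devanur, and V. V. Vazirani. New geometry-inspired relaxations and algorithms for the metric Steiner tree problem. *Mathematical Programming*, 130:1–32, 2011.

[6] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24:296–317, 1995.

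[7] K. Mehlhorn. A faster approximation algorithm for the Steiner problem in graphs. *Information Processing Letters*, 27:125–128, 1988.

[8] T. Pajor, E. Uchoa, and R. F. Werneck. A robust and scalable algorithm for the Steiner problem in graphs. arXiv:1412.2787, 2014.

[9] P. Paschmanns and V. Traub. The bidirected cut relaxation for Steiner tree: Better integrality gap bounds and the limits of moat growing. arXiv:2602.19879, 2026.

[10] T. Polzin and S. Vahdati Daneshmand. Primal-dual approaches to the Steiner problem. Technical Report 14/2000, Universität Mannheim, 2000.

[11] R. Vicari. Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation. arXiv:2002.07912, 2020.

[12] R. T. Wong. A dual ascent approach for Steiner tree problems on a directed graph. *Mathematical Programming*, 28:271–287, 1984.

## Appendix: Additional Explanations

### Running time of $DA_M$ (section 2)

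The clusters are obtained from Mehlhorn's tree [7]. Maintain the live set $L$ of section 5, but delete a terminal only when a search from it finds another vertex of $L\cup\{z_1\}$. Every terminal reaches $L\cup\{z_1\}$, so in line 6 the set $L\cap C$ is nonempty by Lemma 1.

Choose $z\in L\cap C$ and keep choosing it until $B=0$ or it is deleted. Until its deletion, $K(z)$ is a root component. These iterations are simulated by one execution of Dijkstra's algorithm, followed by one update (1) of the reduced costs for the completed steps. This takes time $O(e+n\log n)$. Line 12 is treated in the same way; [8] uses this device for the last component.

Each such execution ends with a deletion or finishes a cluster, so there are $O(r)$ of them. Line 10 is executed at most once per cluster. Hence waiting terminals are handled $O(r)$ times, at a cost of $O(e)$ each.

### Proof of Lemma 5 (section 4)

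For a triple $X$, let $\sigma(X)=\min_{v\in V}\sum_{z\in X}d(v,z)$. Start with $\mu=\mu_0$ and consider each triple once. Write $X=\{z,z',z''\}$ with $\mu(z,z')\le\mu(z,z'')=\mu(z',z'')$, and put

$$g=\mu(z,z')+\mu(z,z'')-\sigma(X).$$

If $g>0$, add to the complete graph $(R,\mu)$ copies of the edges $(z,z')$ and $(z,z'')$, each cheaper by $g$. Then replace $\mu$ by the bottleneck ultrametric $\mu'$ of the result.

The new weights are positive. Indeed, if an optimal star for $X$ has legs $\ell_1\le\ell_2\le\ell_3$, then $\ell_2>0$ and $\mu(z,z'')\le\ell_1+\ell_3<\sigma(X)$. The new weights sum to $\sigma(X)-g$, so (3) now holds for $X$. It continues to hold because $\mu$ only decreases.

Kruskal's algorithm for $\mu$, with ties broken in favour of $(z,z')$ and $(z,z'')$, selects both edges. Therefore

$$\mathrm{mst}(\mu')\le\mathrm{mst}(\mu)-2g.$$

For edge weights $w$ on $R$, let $H(w)$ be the least cost of a connected hypergraph on $R$ made of edges, at cost $w$, and triples, at cost $\sigma$. Passing to the bottleneck ultrametric does not change $H$: if removing an edge disconnects the hypergraph, some edge of its bottleneck path reconnects it at no greater cost. Thus $\mathit{optimum}\le H(d)=H(\mu_0)$.

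Moreover, $H(\mu)\le H(\mu')+g$ in each update. A solution using one of the two new edges can use the old edge instead, and a solution using both can use the triple $X$. Either change costs $g$.

Summing over the updates, the final ultrametric $\mu$ satisfies

$$\mathit{optimum}\le H(\mu)+\sum g\le\mathrm{mst}(\mu)+\tfrac12\bigl(M-\mathrm{mst}(\mu)\bigr).\qquad\square$$
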